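\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{myalg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\kb}{\bar k}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{Fast Recursive Computation of the Taylor Series\\ of Nonlinear Optimal Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the cost of computing the order-$\kb$ Taylor expansion of the optimal regulator of an analytic control affine system with $n$ states and $m$ inputs, once the stabilizing Riccati solution is known. Sadegh and Almubarak showed that this cost is polynomial in $\kb$ for fixed dimensions, and that the linear equations involved can be kept uniformly well conditioned. We give two faster algorithms. The first computes all $N$ coefficients exactly in $O((nm+L_\Psi)N\log^2N)$ arithmetic operations, where $L_\Psi$ is the length of a program for the conjugate of the input penalty. Its linear equations have condition numbers bounded, uniformly in the order, by a constant arbitrarily close to the best possible. The second evaluates the expansion at a given state without forming the coefficients. For $b$ bits of accuracy on a ball independent of $\kb$ and $b$, it needs $(L_H+n^2)\kappa\kb b$ operations up to logarithmic factors, where $L_H$ is the length of a program for the Hamiltonian and $\kappa$ is the uniform bound on the condition numbers. For rational polynomial data the dependence on $\kappa$ is also linear in bit complexity, and under the Strong Exponential Time Hypothesis this exponent is optimal.
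\end{abstract}

\section{Introduction}

The infinite horizon optimal regulator of a nonlinear system is determined by the Hamilton--Jacobi--Bellman (HJB) equation. For linear dynamics and quadratic cost this equation becomes the algebraic Riccati equation (ARE). In most other cases it has to be solved approximately, for instance by Galerkin iteration \citep{beard,kalise} or by computing the stable manifold of the Hamiltonian system \citep{sakamoto}.

The power series approach goes back to \citet{albrekht} and \citet{lukes}, and was put in tensor form by \citet{yoshida}. \citet{sadegh} gave a closed recursion for the matrix coefficients $P_1,\dots,P_{\kb}$ of the gradient of the value function, allowing a nonquadratic input penalty. Their main result, Theorem~3.5, states that the recursion is exact, that its cost is polynomial in $\kb$ for fixed dimensions, and that after a linear change of state the matrices it inverts have bounded condition numbers. They give no exponent. On dense data their convolution formula alone takes on the order of $\kb^{2n}$ operations, for an output of size of order $\kb^n$.

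Other work has concentrated on large $n$ and small $\kb$, using solvers adapted to Kronecker sums \citep{breiten,borggaard,ck24}. The best general bound we know is $O(n^{\kb+2})$ operations and $O(n^{\kb+1})$ memory \citep[Proposition~1]{ck26}. To reach larger models, those authors compute the higher order terms in a reduced space. A different line of work expands the two-point boundary value problem of the minimum principle into a sequence of linear problems \citep{jajarmi,saberi}. We use an expansion of this kind, but know of no earlier bound on its cost in terms of dimension, order and accuracy together.

Fast power series arithmetic supplies our other tools. These are online multiplication \citep{hoeven}, fast composition \citep{kl}, and the reduction of multivariate products to univariate ones by evaluation at powers of primes \citep{ckl,lecerf}. Nearly linear algorithms for singular differential equations in one variable are given by \citet{bostan}.

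In this paper we strengthen the theorem of Sadegh and Almubarak in three ways.
\begin{enumerate}[1)]
\item All coefficients can be computed exactly in $O(\kb^n\log^2\kb)$ arithmetic operations for fixed dimensions, provided the conjugate input penalty has a program of fixed length. This covers every single-input problem and every quadratic or separable input penalty. It is optimal up to the logarithms. We also determine the best uniform bound on the condition numbers (Theorem~\ref{thm:exact}).
\item If the Hamiltonian is given by a short program, the expansion can be evaluated to any accuracy at a cost polynomial in $n$ and $\kb$ \emph{jointly}. For $b$ bits on a fixed ball about the origin, the cost is nearly linear in each of $\kb$, $b$ and the condition number bound $\kappa$. The recursion as a whole is stable uniformly in $\kb$ (Theorem~\ref{thm:free}).
\item For rational polynomial data the evaluation problem is $\#$P-hard and is solvable in time $\kappa$ times a polynomial. Under the Strong Exponential Time Hypothesis (SETH), $\kappa$ cannot be replaced by $\kappa^{1-\delta}$ (Theorem~\ref{thm:hard}).
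\end{enumerate}

Section~\ref{sec:problem} states the problem and the model of computation. Sections~\ref{sec:exact} and~\ref{sec:free} develop the two algorithms. Section~\ref{sec:hard} presents the examples behind the lower bound, and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendices A--D.

\section{Optimal Control Problem Statement}\label{sec:problem}

We seek the feedback that minimizes
\[
\int_0^\infty \big(Q(x)+R(u)\big)\,dt\qquad\text{subject to}\qquad \dot x=f(x)+g(x)u,
\]
where $x\in\R^n$ and $u\in\R^m$. Write $F_1=Df(0)$, $G_0=g(0)$, $Q_1=\nabla^2Q(0)$ and $R_1=\nabla^2R(0)$. We assume the following throughout.
\begin{description}
\item[A$_1$] The functions $f,g,Q,R$ are real analytic near the origin and $f(0)=0$. The penalties $Q$ and $R$ are positive definite, $R$ is even, and $R_1>0$.
\item[A$_2$] With $S=G_0R_1^{-1}G_0^T$, the ARE $F_1^TP_1+P_1F_1+Q_1-P_1SP_1=0$ has a symmetric solution $P_1$ for which $F_c=F_1-SP_1$ is Hurwitz.
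\end{description}
\textbf{Remark.} Assumption A$_2$ holds if $(F_1,G_0)$ is stabilizable and $Q_1>0$. The recursion of \citet{sadegh} also relies on it.

\subsection{Series Form of the Optimal Solution}

Let $\phi$ be the local inverse of $\nabla R$. Set $\Psi(v)=v^T\phi(v)-R(\phi(v))$, so that $\nabla\Psi=\phi$, and
\[
H(x,p)=p^Tf(x)-\Psi(g(x)^Tp)+Q(x).
\]
The HJB equation $H(x,\nabla V(x))=0$ has a unique analytic solution $V=\frac12x^TP_1x+O(\|x\|^3)$ near the origin, and the locally optimal feedback is $u^*=-\phi(g^T\nabla V)$ \citep{lukes,sakamoto}.

Following \citet{sadegh}, let $x^k$ be the vector of the $m_k=\binom{n+k-1}{k}$ monomials of degree $k$, weighted so that $(x^k)^Ty^k=(x^Ty)^k$. If $V_{k+1}$ is the part of $V$ of degree $k+1$, then
\[
\nabla V_{k+1}(x)=P_kx^k,\qquad P_k\in\R^{n\times m_k},\qquad V_{k+1}(x)=\frac{x^TP_kx^k}{k+1}.
\]
A matrix $P$ satisfies the \emph{symmetry condition} if $Px^k$ is a gradient. The regulator of order $\kb\ge2$ is $-\phi\big(g^T\sum_{k\le\kb}P_kx^k\big)$.

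For $k\ge2$ put $p_{<k}(x)=\sum_{j<k}P_jx^j$. We have $H_p(x,p_{<k}(x))=F_cx+O(\|x\|^2)$ and $2k>k+1$. Hence the terms of degree $k+1$ in the HJB equation read
\begin{equation}\label{eq:rec}
\nabla V_{k+1}(x)^TF_cx=-W_{k+1}(x),\qquad W_{k+1}(x)=[z^{k+1}]\,H\big(zx,p_{<k}(zx)\big),
\end{equation}
where $[z^j]$ extracts the coefficient of $z^j$.

\subsection{Model of Computation}

Except in Section~\ref{sec:hard}, cost means the number of arithmetic operations in $\C$. Norms are Euclidean or induced by the Euclidean norm.

A \emph{program} of length $L$ is a sequence of $L$ gates. Each gate is an input, a constant, a sum, a product, or a function $\psi$ of one variable. Such a $\psi$ must be analytic at the value its argument takes when all inputs vanish, and its Taylor coefficients there are given. Reverse differentiation turns a scalar program of length $L$ into one of length $O(L)$ for its gradient \citep{baur}.

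We write $L_\Psi$ and $L_H$ for the lengths of programs for $\Psi$ and $H$. A quadratic penalty has $L_\Psi=O(m^2)$. Any penalty $R=\sum_iR^{(i)}(u_i)$, including those used to enforce saturation, has $L_\Psi=O(m)$. An arbitrary $\Psi$ may be truncated after degree $\kb+1$ and written in Horner form in $v_2,\dots,v_m$, with polynomials in $v_1$ as coefficients. This gives $L_\Psi=O(\kb^{m-1})$ for fixed $m$.

We use four known bounds.
\begin{enumerate}[F1.]
\item Over a commutative $\C$-algebra, two series can be multiplied \emph{online} to order $d$ in $O(d\log^2d)$ operations. Online means that the $k$th coefficient of the product is returned as soon as the $k$th coefficients of the factors are read \citep{hoeven}.
\item Over such an algebra, two polynomials of degree less than $d$ can be composed modulo $z^d$ in $O(d\log^2d)$ operations \citep[Theorem~1]{kl}.
\item Let $\beta_1,\dots,\beta_s\in\C$ be distinct and $s\le D$. The sums $\sum_ic_i\beta_i^l$, $0\le l<D$, can be computed in $O(D\log^2(2D))$ operations. The $c_i$ can be recovered from the first $s$ sums at the same cost \citep{ckl}.
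\item The substitution $t\leftarrow t+c$ in a polynomial of degree $d$ costs $O(d\log(2d))$ operations \citep{aho}.
\end{enumerate}

The next lemma lets both algorithms obtain their right-hand sides one order at a time.

\begin{lemma}\label{lem:online}
Let $\Phi$ have a program of length $L$, let $d\ge2$, and let $w=\sum_{k\ge1}w_kz^k$ be a vector of series over a commutative $\C$-algebra. There is a procedure without branching whose $k$th step reads $w_k$ and returns $[z^k]\Phi(w)$. Its first $d$ steps take $O(Ld\log^2d)$ operations in the algebra. The bound still holds if, before each step, we \emph{look ahead}: we run up to two steps, none beyond the $d$th, on provisional inputs and then discard them.
\end{lemma}

\section{Exact Nonlinear Regulator by Evaluation along Rays}\label{sec:exact}

The right side of \eqref{eq:rec} is cheap to compute along a ray $z\mapsto z\xi$, where all series have one variable. The left side is cheap to invert on coefficients. The algorithm passes between the two representations at each order.

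\subsection{Solution and Conditioning of the Linear Equations}

Define the real matrix $K_k$ by $x^k\otimes x=K_k^Tx^{k+1}$. For $A\in\C^{n\times n}$ put
\[
M_k(A)=K_k(I\otimes A^T)K_k^T .
\]
In the coordinates $Tx$, the matrix inverted by \citet{sadegh} is $M_k(TF_cT^{-1})$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F_c$, and set
\[
\varrho=\max_i|\lambda_i|,\qquad a_*=\min_i|\operatorname{Re}\lambda_i|,\qquad \cond M=\|M\|\,\|M^{-1}\|.
\]

\begin{lemma}\label{lem:cond}
The matrix $(k+1)M_k(A)$ represents the map $Y\mapsto\nabla Y^TAx$ on forms of degree $k+1$, in the basis given by the entries of $x^{k+1}$. Moreover:
\begin{enumerate}[i)]
\item If $A+A^*\le-2aI$ with $a>0$, then $\cond M_k(A)\le\|A\|/a$ for every $k$.
\item For every invertible complex $T$ and every odd $k$, $\cond M_k(TF_cT^{-1})\ge\varrho/a_*$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:solve}
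Suppose that $U=TF_cT^{-1}$ is upper triangular, and that $T$ and $T^{-1}$ are given as products of $O(n^2)$ shears and coordinate scalings. Then $M_k(U)$ is triangular, and \eqref{eq:rec} can be solved for $V_{k+1}$ in $O(n^2m_k\log(k+1))$ operations.
\end{lemma}

\subsection{Detailed Algorithm}

\begin{myalg}\label{alg:exact} \emph{Exact computation of all coefficients.}

The data are the Taylor coefficients of $f,g,Q$ up to degree $\kb+1$, a program for $\Psi$, the matrix $P_1$, a complex Schur decomposition of $F_c$, and a number $\epsilon\in(0,a_*)$.
\begin{enumerate}[1.]
\item Scale the Schur form by a diagonal similarity $\diag(1,\theta,\dots,\theta^{n-1})$, so that $U=TF_cT^{-1}$ has strictly upper triangular part of norm at most $\epsilon$. Factor $T$ and $T^{-1}$ by Gaussian elimination.
\item Let $D=m_{\kb+1}$, let $\varpi_i$ be the $i$th prime, and put $\xi_l=(\varpi_1^l,\dots,\varpi_n^l)$ for $0\le l<D$. Evaluate $P_1x$ and each given homogeneous part of $f,g,Q$ at all the $\xi_l$.
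\item For each $l$, start the procedure of Lemma~\ref{lem:online} for $p^Tf-\Psi(g^Tp)+Q$. Its inputs are the series $f(z\xi_l)$, $g(z\xi_l)-G_0$, $Q(z\xi_l)$ and $p=\nabla V(z\xi_l)$. Run its first step.
\item For $k=2,\dots,\kb$:
\begin{enumerate}[i.]
\item For each $l$, look ahead two steps with the coefficients of $z^k$ and $z^{k+1}$ in $p$ set to zero. This returns $W_{k+1}(\xi_l)$.
\item Interpolate $W_{k+1}$, solve \eqref{eq:rec} by Lemma~\ref{lem:solve}, and differentiate $V_{k+1}$ to obtain $P_k$.
\item Evaluate $P_k\xi_l^k$ for all $l$, and run step $k$ of each procedure on the true inputs.
\end{enumerate}
\end{enumerate}
End of Algorithm.
\end{myalg}

Let $N=n\binom{n+\kb}{n}$. This is $n$ plus the number of entries of $P_1,\dots,P_{\kb}$.

\begin{theorem}\label{thm:exact}
Under A$_1$--A$_2$, Algorithm~\ref{alg:exact} computes $P_2,\dots,P_{\kb}$ exactly, and each satisfies the symmetry condition. It uses
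\[
O\big((nm+L_\Psi)\,N\log^2N\big)
\]
arithmetic operations, with an absolute implied constant. The linear equations it solves satisfy
\[
\cond M_k(U)\le\frac{\varrho+\epsilon}{a_*-\epsilon}\qquad\text{for all }k,
\]
and no linear change of state gives a uniform bound smaller than $\varrho/a_*$.
\end{theorem}

\begin{proof}
A form $\sum_\alpha c_\alpha x^\alpha$ takes the value $\sum_\alpha c_\alpha(\varpi^\alpha)^l$ at $\xi_l$. The numbers $\varpi^\alpha$ are distinct by unique factorization. By F3, a form of degree at most $d=\kb+1$ can therefore be evaluated at all the $\xi_l$, or recovered from those values, in $O(D\log^2N)$ operations.

If $P_1,\dots,P_{k-1}$ are correct, step 4.i returns the values of the form $W_{k+1}$ in \eqref{eq:rec}. Step 4.ii then returns the true $P_k$, and obtains it as a gradient. Exactness and symmetry follow by induction.

For the cost, note the identity
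\[
dD=d\binom{n+d-1}{d}=n\binom{n+d-1}{d-1}=N.
\]
The nodes $\varpi^\alpha$ take $O(N)$ operations. The algorithm evaluates or interpolates $O(nmd)$ forms, at total cost $O(nmN\log^2N)$. It runs $D$ online procedures to order $d$ on a program of length $O(nm+L_\Psi)$, at total cost $O((nm+L_\Psi)N\log^2N)$. Since $\sum_{k\le\kb}nm_k\le N$, the linear equations and the differentiations cost $O(nN\log N)$. Step 1 costs $O(n^3)=O(N)$.

Finally, $\|U\|\le\varrho+\epsilon$ and $U+U^*\le-2(a_*-\epsilon)I$. Both claims on conditioning now follow from Lemma~\ref{lem:cond}.
\end{proof}

\noindent\textbf{Remark.} For fixed $n$, $m$ and $L_\Psi$ the cost is $O(\kb^n\log^2\kb)$, and $V$ has on the order of $\kb^n$ coefficients up to degree $\kb+1$. For an unstructured $\Psi$ with $m\ge2$ the bound is $O(\kb^{n+m-1}\log^2\kb)$, which is not nearly linear. As in \citet{sadegh}, the conditioning statement concerns the transformed matrices $M_k$. We make no claim about rounding errors in the interpolation or in the change of coordinates.

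\section{Matrix-Free Nonlinear Regulator and Error Analysis}\label{sec:free}

For fixed $\kb$, Theorem~\ref{thm:exact} does not lower the exponent of $n$ obtained by \citet{ck26}, and any method that lists the coefficients must pay for their number. A controller, however, needs only the vector $\sum_kP_kx^k$ at the current state. We now compute this vector directly.

Choose real coordinates in which $F_c+F_c^T\le-2aI$ for some $a>0$, and fix an integer
\[
\kappa\ge\|F_c\|/a .
\]
By Lemma~\ref{lem:cond}, $\cond M_k(F_c)\le\kappa$ for all $k$. The Lyapunov transformation of \citet{sadegh} provides such coordinates. A scaled real Jordan form brings $\|F_c\|/a$ arbitrarily close to $\varrho/a_*$.

Dividing $H$ by $a$ leaves $V$ unchanged, so we take $a=1$. Writing $F=F_c$, we then have
\[
\|e^{tF}\|\le e^{-t}\quad(t\ge0),\qquad\|F\|\le\kappa .
\]

\subsection{Series Formulation along One Ray}

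We block diagonalize the Hamiltonian system $\dot x=H_p$, $\dot p=-H_x$ as in \citet{sakamoto}. Let $X$ solve $FX+XF^T+S=0$. Fix $\sigma\ge\max(1,\|X\|)$ and put
\[
y=x+X(p-P_1x),\qquad q=\sigma(p-P_1x),\qquad \hat X=X/\sigma .
\]
Then $x=y-\hat Xq$ and $\|\hat X\|\le1$. By the ARE and the equation for $X$, the vector $w=(y,q)$ satisfies
\begin{equation}\label{eq:ham}
\dot w=\Lambda w+B(w),\qquad\Lambda=\diag(F,-F^T),\qquad B(w)=\sum_{l\ge2}B_l(w,\dots,w),
\end{equation}
where $B_l$ is symmetric and $l$-linear. The map $B$ has a program of length $O(L_H+n^2)$. Since $B$ is analytic, the majorant $\nu(s)=\sum_{l\ge2}\|B_l\|s^l$, formed with the multilinear norms, converges for small $s$.

Let $\eta\in\R^n$, and let $u=(u^+,u^-)$ be a bounded forcing term on $[0,\infty)$. The problem
\[
\dot w=\Lambda w+u,\qquad y(0)=\eta+\hat Xq(0)
\]
has exactly one bounded solution $w=\G(\eta,u)$, namely
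\[
q(t)=-\int_t^\infty e^{(s-t)F^T}u^-(s)\,ds,\qquad y(t)=e^{tF}y(0)+\int_0^te^{(t-s)F}u^+(s)\,ds .
\]
In particular $\|\G(\eta,u)\|_\infty\le3(\|\eta\|+\|u\|_\infty)$.

Fix $\xi\in\R^n$, and consider the closed loop $\dot x=H_p(x,\nabla V(x))=Fx+O(\|x\|^2)$ with $x(0)=z\xi$. Small balls of $\C^n$ about the origin are forward invariant, because $F+F^T\le-2I$. For small complex $z$ the solution is therefore holomorphic in $z$ and bounded uniformly in $t\ge0$.

Differentiating the HJB equation shows that $(x,\nabla V(x))$ solves the Hamiltonian system. The corresponding solution of \eqref{eq:ham} is $w=\sum_{k\ge1}w^{(k)}(t)z^k$, and each $w^{(k)}$ is bounded by Cauchy's estimate. Put $\eta_1=\xi$, and $\eta_k=0$ for $k\ge2$. Comparing powers of $z$ gives
\begin{equation}\label{eq:ray}
w^{(k)}=\G(\eta_k,u^{(k)}),\qquad u^{(k)}=[z^k]\,B\Big(\sum_{i<k}w^{(i)}z^i\Big).
\end{equation}
Since $q(0)=\sigma\big(\nabla V(z\xi)-zP_1\xi\big)$, we also have
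\begin{equation}\label{eq:read}
P_k\xi^k=q^{(k)}(0)/\sigma\qquad(k\ge2).
\end{equation}

\subsection{Discretization and Detailed Algorithm}

Fix an integer $b\ge\max(2,\log_2\kappa)$ and put $b'=3b+4$. Divide each interval $[2^i-1,2^{i+1}-1]$, $i=0,1,\dots$, into $16\kappa$ equal parts. Call the resulting points $0=t_0<t_1<\cdots$, and let $J$ be the first index with $t_J\ge b$. Then
\begin{equation}\label{eq:mesh}
h_j:=t_{j+1}-t_j\le\frac{1+t_j}{16\kappa},\qquad J=O(\kappa\log b).
\end{equation}
The steps become much longer than $1/\kappa$. This is affordable because the nonlinear terms decay twice as fast as the solution.

A \emph{piecewise polynomial} $u$ is a list of vector polynomials $u_j(\tau)=\sum_iu_{j,i}\tau^i$ for $0\le j<J$. It represents the function with $u(t_j+h_j\tau)=u_j(\tau)$ for $0\le\tau<1$, and $u(t)=0$ for $t\ge t_J$. Put
\[
|u_j|=\sum_i2^i\|u_{j,i}\|,\qquad\|u\|_{[\theta]}=\max_{j<J}e^{\theta t_j}|u_j| .
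\]
For $\theta\ge0$ we have $\|u\|_\infty\le\|u\|_{[\theta]}$.

Let $\Pi$ denote truncation modulo $\tau^{b'}$. Let $v_j(\tau)$ be the power series that solves $v_j'=h_j(\Lambda v_j+u_j)$ with $v_j(0)=0$, and set
\[
(c_j^+,c_j^-)=(\Pi v_j)(1),\qquad E_j=\sum_{i<b'}\frac{(h_jF)^i}{i!}.
\]
We define the discrete solution operator $\tilde\G$ by a backward and a forward sweep:
\begin{equation}\label{eq:sweep}
\begin{gathered}
q_J=0,\quad q_j=E_j^T(q_{j+1}-c_j^-),\qquad y_0=\eta+\hat Xq_0,\quad y_{j+1}=E_jy_j+c_j^+,\\
\tilde\G(\eta,u)_j=\Pi\big(e^{\tau h_j\Lambda}(y_j,q_j)+v_j\big).
\end{gathered}
\end{equation}
The result depends on $u$ only through $\Pi u$. It takes $O(Jb')$ matrix--vector products, because the coefficients of $v_j$ obey a first order recurrence and $E_j$ can be applied by Horner's rule.

\begin{lemma}\label{lem:green}
There is an absolute constant $C_0\ge3$ such that, for every $\eta$ and every piecewise polynomial $u$,
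\begin{align*}
\|\tilde\G(\eta,u)\|_{[1/2]}&\le C_0\big(\|\eta\|+\|u\|_{[1]}\big),\\
\|\tilde\G(\eta,u)-\G(\eta,u)\|_\infty&\le C_0\,2^{-b}\big(\|\eta\|+\|u\|_{[1]}\big).
\end{align*}
\end{lemma}

\begin{myalg}\label{alg:free} \emph{Evaluation of the expansion at one state.}

The data are a program for $H$, the matrices $P_1$ and $X$, the integers $\kappa,\kb,b$, and a state $\xi$.
\begin{enumerate}[1.]
\item For $k=1,\dots,\kb$, compute
\[
\tilde w^{(k)}=\tilde\G(\eta_k,\tilde u^{(k)}),\qquad\tilde u^{(k)}=[z^k]\,B\Big(\sum_{i<k}\tilde w^{(i)}z^i\Big).
\]
On each interval, obtain $\Pi\tilde u^{(k)}_j$ from Lemma~\ref{lem:online} over the algebra $\C[\tau]/(\tau^{b'})$, by looking ahead one step with input zero.
\item Form $\tilde V(\xi)=\frac12\xi^TP_1\xi+\sum_{k=2}^{\kb}\dfrac{\xi^T\tilde q^{(k)}(0)}{(k+1)\sigma}$.
\item Return $\nabla\tilde V(\xi)$, computed by reverse differentiation of steps 1 and 2.
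\end{enumerate}
End of Algorithm.
\end{myalg}

Fix $r\in(0,1]$ with
\begin{equation}\label{eq:r}
C_0\,\nu'(2C_0r)\le\tfrac12 .
\end{equation}
Such an $r$ exists because $\nu'(0)=0$. It depends on neither $\kb$ nor $b$.

\begin{theorem}\label{thm:free}
Assume A$_1$--A$_2$, and let the coordinates and the numbers $\kappa,b,r$ be as above.
\begin{enumerate}[i)]
\item Algorithm~\ref{alg:free} uses
\[
O\big((L_H+n^2)\,\kappa\,\kb\,b\,\log^2\kb\,\log^2b\big)
\]
arithmetic operations, with an absolute implied constant.
\item It returns $P_1\xi+\sum_{k=2}^{\kb}\tilde P_k\xi^k$. The real matrices $\tilde P_k$ do not depend on $\xi$, satisfy the symmetry condition exactly, and obey
\[
\|(\tilde P_k-P_k)x^k\|\le3C_0\,2^{-b}\,r\,(\|x\|/r)^k\qquad\text{for all }x\in\R^n .
\]
\item Let $\|\xi\|\le r$. Suppose that in step 1 a real piecewise polynomial error $\zeta_k$ is added to each $\tilde w^{(k)}$ as it is computed, with $\zeta:=\sum_k\|\zeta_k\|_{[1/2]}\le C_0r/2$. Then, for every $\kb$,
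\[
\sum_{k\le\kb}\|\tilde w^{(k)}-w^{(k)}\|_\infty\le3C_0\,2^{-b}r+2\zeta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) An operation in $\C[\tau]/(\tau^{b'})$ costs $O(b\log b)$. The $J$ online procedures therefore cost $O\big(J(L_H+n^2)\kb\log^2\kb\cdot b\log b\big)$. The sweeps cost $O(\kb Jbn^2)$. Steps 1 and 2 do not branch, so step 3 multiplies the total by a constant. The claim follows from \eqref{eq:mesh}.

iii) Put
\[
\alpha_k=\max\big(\|w^{(k)}\|_\infty,\|\tilde w^{(k)}\|_{[1/2]}\big),\qquad\beta_k=[z^k]\,\nu\Big(\sum_{i<k}\alpha_iz^i\Big).
\]
The norm $|\cdot|$ is submultiplicative. For $l\ge2$ and piecewise polynomials $\mathsf w_1,\dots,\mathsf w_l$, it follows that
\[
\|B_l(\mathsf w_1,\dots,\mathsf w_l)\|_{[1]}\le\|B_l\|\prod_i\|\mathsf w_i\|_{[1/2]}.
\]
The analogous bound holds in the supremum norm. Hence both $\|u^{(k)}\|_\infty$ and $\|\tilde u^{(k)}\|_{[1]}$ are at most $\beta_k$. By \eqref{eq:ray} and Lemma~\ref{lem:green},
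\[
\alpha_k\le C_0(\|\eta_k\|+\beta_k)+\|\zeta_k\|_{[1/2]}.
\]

Let $s=2C_0r$. By \eqref{eq:r}, $\nu(s)\le s\nu'(s)/2\le r/2$. If $\sum_{k<K}\alpha_k\le s$, then $\sum_{k\le K}\beta_k\le\nu(s)\le r/2$, and so
\[
\sum_{k\le K}\alpha_k\le C_0(r+r/2)+\zeta\le s .
\]
By induction both bounds hold for $K=\kb$.

Let $e=\sum_{k\le\kb}\|\tilde w^{(k)}-w^{(k)}\|_\infty$. Replacing the arguments of each $B_l$ one at a time gives
\[
\sum_{k\le\kb}\|\tilde u^{(k)}-u^{(k)}\|_\infty\le\sum_{l\ge2}l\,\|B_l\|\,s^{l-1}e=\nu'(s)\,e .
\]
Moreover,
\[
\tilde w^{(k)}-w^{(k)}=(\tilde\G-\G)(\eta_k,\tilde u^{(k)})+\G(0,\tilde u^{(k)}-u^{(k)})+\zeta_k .
\]
Summing over $k$ yields $e\le\frac32C_02^{-b}r+C_0\nu'(s)e+\zeta$. Since $C_0\nu'(s)\le\frac12$, part iii) follows.

ii) By induction, $\tilde w^{(k)}$ is a real homogeneous polynomial of degree $k$ in $\xi$. So the $k$th term of the sum in step 2 is a real form $\tilde V_{k+1}$ of degree $k+1$. Define $\tilde P_k$ by $\tilde P_kx^k=\nabla\tilde V_{k+1}(x)$. On the sphere $\|\xi\|=r$, part iii) with $\zeta=0$ and \eqref{eq:read} give
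\[
|\tilde V_{k+1}(\xi)-V_{k+1}(\xi)|\le\frac{3C_02^{-b}r^2}{k+1}.
\]
The inequality of \citet{kellogg} states that a real form $Y$ of degree $d$ satisfies $\max\|\nabla Y\|\le d\max|Y|$, with both maxima over the unit sphere. After scaling, this proves the estimate for $\|x\|=r$. Homogeneity extends it to all $x$.
\end{proof}

\noindent\textbf{Remark.} The state need not lie in the ball of radius $r$. By part ii), the vector $\sum_{k\le\kb}P_k\xi^k$ is obtained with absolute error $\epsilon<1$ at any $\xi$ by taking
\[
b=O\big(\log(\kappa\kb/\epsilon)+\kb\log\max(1,\|\xi\|/r)\big).
\]
Thus $r$ enters the cost only through a logarithm. The theorem concerns the Taylor polynomial and does not enlarge the region in which the series converges.

\section{Hard Examples and the Role of the Condition Number}\label{sec:hard}

One might hope to replace the factor $\kappa$ in Theorem~\ref{thm:free} by a power of $\log\kappa$. To examine this, we count bit operations for the following \emph{evaluation problem}.

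The input is a regulator problem satisfying A$_1$--A$_2$ whose Hamiltonian is a rational polynomial, listed by monomials. The input also contains $P_1$, $a$ and $\xi$, all rational, and integers $\kappa$, $k\ge2$ and $b_0\ge1$. Here $F_c+F_c^T\le-2aI$ and $\kappa\ge\|F_c\|/a$. The output is $P_k\xi^k$ with error at most $2^{-b_0}$. Let $\ell$ be the length of the input, with $k$, $b_0$ and the exponents of the monomials written in unary, and all other numbers in binary.

Counting the solutions of Subset Sum is a standard $\#$P-complete problem. We also use a theorem of \citet{abboud}. Under SETH, for each $\delta>0$ there is $\delta'>0$ such that Subset Sum with $s$ items and target $\Theta$ cannot be solved in time $O(\Theta^{1-\delta}2^{\delta's})$. The idea of encoding sums of integers in an integral of a product of cosines is due to \citet{plaisted}.

\begin{theorem}\label{thm:hard}
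The evaluation problem has the following properties.
\begin{enumerate}[i)]
\item It can be solved in time $\kappa\,\ell^{O(1)}$.
\item It is $\#$P-hard.
\item Under SETH, it cannot be solved in time $\kappa^{1-\delta}\ell^{O(1)}$ for any $\delta\in(0,1)$.
\end{enumerate}
Parts ii) and iii) hold already for linear dynamics and $R(u)=\frac12\|u\|^2$.
\end{theorem}

\begin{proof}
i) The matrix $X$ solves a rational linear system. So $X$ and an integer $\sigma$ are found in polynomial time. The map $B$ has degree at most $\ell$, and $\|B_l\|\le2^{\ell^{O(1)}}$. Hence \eqref{eq:r} holds with some $r=2^{-\ell^{O(1)}}$. By homogeneity we may scale $\xi$ by a power of two so that $\|\xi\|\le r$. The required accuracy is then reached with $b=\ell^{O(1)}$.

Run step 1 of Algorithm~\ref{alg:free} and read off the answer as in \eqref{eq:read}. Round each $q_j$, each $y_j$ and each coefficient of the $\tilde w^{(i)}$ to a multiple of $2^{-b_1}$. Appendix~D shows that $\|E_j\|\le1$, so rounding errors accumulate at most additively along a sweep. It also shows that $|e^{\tau h_j\Lambda}w|\le2^{O(b)}\|w\|$. Therefore
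\[
\|\zeta_i\|_{[1/2]}\le nJ\,2^{O(b)-b_1}.
\]
By Theorem~\ref{thm:free}\,iii), $b_1=\ell^{O(1)}$ suffices. The bound on $\sum\alpha_i$ in its proof shows that the stored numbers have polynomial length.

The work between two roundings involves a single interval. It consists of matrix--vector products and the evaluation of the listed monomials of $\nabla H$ on truncated polynomials in $(z,\tau)$. Schoolbook rational arithmetic does this exactly in time $\ell^{O(1)}$. As $J=O(\kappa\log b)$, the total is $\kappa\,\ell^{O(1)}$.

ii) and iii) Take a Subset Sum instance with positive integers $\gamma_1,\dots,\gamma_{s-1}\le\Theta$ and target $\Theta$. Put $\gamma_s=|\sum_{j<s}\gamma_j-2\Theta|$. The number $Z$ of sign vectors $\varsigma\in\{\pm1\}^s$ with $\varsigma^T\gamma=0$ is twice the number of solutions.

Let $n=m=2s+2$ and $\omega=4(n+s)$. Consider $\dot x=F_1x+u$ with $R=\frac12\|u\|^2$ and
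\begin{gather*}
F_1=\diag(\Omega_1,\dots,\Omega_s,0,-1),\qquad\Omega_j=\omega\gamma_j\begin{bmatrix}0&1\\-1&0\end{bmatrix},\\
Q=\tfrac12\|x\|^2+x_n^2+x_{n-1}^2(\chi+\chi^2),\qquad\chi=(x_{n-1}-x_n)^s\prod_{j=1}^sx_{2j-1}.
\end{gather*}
Since $\chi+\chi^2\ge-\frac14$, we have $Q\ge\frac14\|x\|^2$. The ARE has the stabilizing solution $P_1=I$, with $F_c=F_1-I$. We may take $a=1$ and $\kappa=2+\omega\max_j\gamma_j=O(s^2\Theta)$.

Here $H(x,x)=x_{n-1}^2(\chi+\chi^2)$, whose lowest part $x_{n-1}^2\chi$ has degree $n$. By \eqref{eq:rec}, $V_3=\dots=V_{n-1}=0$ and $\nabla V_n^TF_cx=-x_{n-1}^2\chi$. Integrate this along $e^{tF_c}\xi$ with $\xi=(1,0,\dots,1,0,1,1)$. We obtain
\[
V_n(\xi)=\int_0^\infty e^{-nt}(1-e^{-t})^s\prod_{j=1}^s\cos(\omega\gamma_jt)\,dt=2^{-s}\sum_\varsigma\vartheta(n-\mathrm i\,\omega\,\varsigma^T\gamma),
\]
where
\[
\vartheta(\beta)=\int_0^\infty e^{-\beta t}(1-e^{-t})^s\,dt=\frac{s!}{\beta(\beta+1)\cdots(\beta+s)} .
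\]
If $\varsigma^T\gamma\ne0$, each factor of the denominator has modulus at least $\omega$. That term then has modulus at most $((n+s)/\omega)^{s+1}\vartheta(n)=4^{-s-1}\vartheta(n)$. There are at most $2^s$ such terms, so
\[
\Big|\frac{2^sV_n(\xi)}{\vartheta(n)}-Z\Big|\le\frac18 .
\]

Now $1/\vartheta(n)=n\binom{n+s}{s}=2^{O(s)}$ and $V_n(\xi)=\xi^TP_{n-1}\xi^{n-1}/n$. Hence a single evaluation with $k=n-1$ and $b_0=O(s)$ determines $Z$. Its input has length polynomial in $s$ and $\log\Theta$, which proves ii). A running time $\kappa^{1-\delta}\ell^{O(1)}$ would solve Subset Sum in time $\Theta^{1-\delta/2}s^{O(1)}$, which proves iii).
\end{proof}

\section{Conclusion}\label{sec:concl}

The Taylor coefficients of the optimal regulator can be listed exactly in a number of arithmetic operations nearly linear in their number, up to the factor $nm+L_\Psi$. When only the value of the expansion at a state is needed, the exponential dependence on the order and the dimension disappears. The cost is then governed by the same quantity $\kappa$ that bounds the condition numbers of the recursion, and under SETH the exponent of $\kappa$ is optimal.

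The results are theoretical, and we report no timings. Future work may seek a floating point analysis of Algorithm~\ref{alg:exact}. It may also seek a better dependence on $\kappa$ for stiff systems without fast oscillation, to which the examples of Section~\ref{sec:hard} do not apply.

\appendix
\section{Proof of Lemma~\ref{lem:online}}

\begin{proof}
It suffices to treat one gate. Sums are immediate and products are covered by F1.

Consider a gate $\psi(c+s)$, where $c\in\C$ and $s$ is a series without constant term. Taylor coefficients of $\psi$ beyond order $d$ do not affect the result, and we set them to zero. For $h=1,2,4,\dots$ with $h\le d$, let $s_{<h}=s\bmod z^h$. Then
\[
\psi(c+s)\equiv\psi(c+s_{<h})+\psi'(c+s_{<h})\,(s-s_{<h})\pmod{z^{2h}} .
\]
At step $h$, compute the two compositions on the right modulo $z^{2h}$ by F2. During steps $h,\dots,2h-1$, compute the product online by F1. These steps cost $O(h\log^2(2h))$, and the sum over $h$ is $O(d\log^2d)$.

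The cost of a step does not depend on the data. Provisional steps can write to fresh variables, so discarding them costs nothing. With look-ahead each step is run at most three times.
\end{proof}

\section{Proof of Lemma~\ref{lem:cond}}

\begin{proof}
The vectors $x^{k+1}$ span $\R^{m_{k+1}}$, and
\[
(x^k\otimes x)^T(y^k\otimes y)=(x^Ty)^{k+1}=(x^{k+1})^Ty^{k+1}.
\]
Hence $K_kK_k^T=I$. The form $Y=(y^Tx)^{k+1}$ has coefficient vector $y^{k+1}$, and
\[
\nabla Y^TAx=(k+1)(x^k\otimes x)^T(y^k\otimes A^Ty)=(k+1)(x^{k+1})^TM_k(A)\,y^{k+1}.
\]
Such forms span all forms of degree $k+1$, which proves the first claim.

i) This is the numerical range argument of \citet{sadegh}. Since $K_k^T$ is an isometry, $\|M_k(A)\|\le\|A\|$ and $\operatorname{Re}v^*M_k(A)v\le-a\|v\|^2$. The second inequality gives $\|M_k(A)^{-1}\|\le1/a$.

ii) By the first claim, the spectrum of $M_k(TF_cT^{-1})$ does not depend on $T$. Formula \eqref{eq:tri} below shows that it consists of the numbers $\alpha^T\lambda/(k+1)$, where $\alpha$ is a multi-index with $|\alpha|=k+1$.

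Putting all of $\alpha$ on an eigenvalue of largest modulus gives an eigenvalue of modulus $\varrho$. If $k+1$ is even, we can also put half of $\alpha$ on an eigenvalue with real part $-a_*$ and half on its conjugate. This gives the eigenvalue $-a_*$. Thus $\|M_k\|\ge\varrho$ and $\|M_k^{-1}\|\ge1/a_*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:solve}}

\begin{proof}
In the coordinates $Tx$, the operator in \eqref{eq:rec} acts on monomials by
\begin{equation}\label{eq:tri}
x^\alpha\longmapsto(\alpha^T\lambda)\,x^\alpha+\sum_{i<j}\alpha_iU_{ij}\,x^{\alpha-e_i+e_j},
\end{equation}
where $\lambda$ is the diagonal of $U$ and $e_i$ is the $i$th unit vector. This is triangular in lexicographic order. Its diagonal entries are nonzero because $F_c$ is Hurwitz. There are $nm_k$ pairs $(\alpha,i)$ with $|\alpha|=k+1$ and $\alpha_i>0$. So the matrix can be formed, and the system solved by substitution, in $O(n^2m_k)$ operations.

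It remains to change coordinates in $W_{k+1}$ and back in $V_{k+1}$. A shear $x_i\leftarrow x_i+cx_j$ affects only monomials that contain $x_i$ or $x_j$, and there are at most $2m_k$ of them. Group them by the exponents of the other variables. Each group is a binary form in $(x_i,x_j)$, on which the shear is the substitution in F4. A shear therefore costs $O(m_k\log(k+1))$.

A scaling multiplies $m_k$ coefficients by powers of a constant, and costs no more. There are $O(n^2)$ factors in all.
\end{proof}

\section{Proof of Lemma~\ref{lem:green}}

\begin{proof}
By linearity we may assume $\|\eta\|+\|u\|_{[1]}\le1$. Below, $C$ denotes absolute constants. We use two facts about a series $Y(\tau)$. First, $|\Pi Y|\le|Y|$. Second, $\|Y(\tau)-\Pi Y(\tau)\|\le2^{-b'}|Y|$ for $0\le\tau\le1$.

\emph{One interval.} For $j<J$ put $\mu_j=e^{2\kappa h_j}$. By \eqref{eq:mesh}, $\mu_j\le e^{(1+t_j)/8}\le e^{(1+b)/8}$. Let $\mathcal I$ denote integration from $0$ in $\tau$. Then $v_j=h_j\sum_{i\ge0}(h_j\Lambda)^i\mathcal I^{i+1}u_j$, and $\mathcal I^i$ has norm $2^i/i!$ with respect to $|\cdot|$. Hence
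\begin{equation}\label{eq:loc}
|e^{\tau h_j\Lambda}w|\le\mu_j\|w\|,\qquad|v_j|\le2h_j\mu_j|u_j|\le Ch_je^{-7t_j/8}.
\end{equation}
Let $\delta=2^{1-b'}\kappa\,e^{(1+b)/8}$. Since $\kappa\le2^b$, we have $\delta\le\frac18\,4^{-b}e^{(1+b)/8}$. Using $\mu_j-1\le2\kappa h_j\mu_j$, we get
\begin{equation}\label{eq:cons}
\|E_j-e^{h_jF}\|\le2^{-b'}(\mu_j-1)\le\delta h_j,\qquad\|(c_j^+,c_j^-)-v_j(1)\|\le2^{-b'}|v_j|\le\delta h_j .
\end{equation}
As $h_j\le(1+b)/16$, we also have $\delta e^{h_j}\le\frac14$. Therefore
\begin{equation}\label{eq:E}
\|E_j\|\le e^{-h_j}+\delta h_j\le e^{-h_j}(1+h_j/4)\le e^{-3h_j/4}.
\end{equation}

\emph{Stability.} By \eqref{eq:mesh}, $t_{j+1}\le(17t_j+1)/16$. Together with \eqref{eq:loc} this gives
\[
\sum_{j<J}e^{3t_{j+1}/4}|v_j|\le C\sum_{j<J}h_je^{-5t_j/64}\le C\int_0^\infty e^{-5t/68}\,dt\le C .
\]
From \eqref{eq:sweep} and \eqref{eq:E},
\[
\|q_j\|\le\sum_{i\ge j}|v_i|,\qquad e^{3t_j/4}\|y_j\|\le\|y_0\|+\sum_{i<j}e^{3t_{i+1}/4}|v_i| .
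\]
Since $\|y_0\|\le1+\|q_0\|$, it follows that $\|(y_j,q_j)\|\le Ce^{-3t_j/4}$ for all $j\le J$. By \eqref{eq:loc},
\begin{equation}\label{eq:stab}
\big|e^{\tau h_j\Lambda}(y_j,q_j)+v_j\big|\le Ce^{-5t_j/8}+C(1+t_j)e^{-7t_j/8}\le Ce^{-t_j/2}.
\end{equation}
This proves the first inequality.

\emph{Accuracy.} Let $w=(y,q)=\G(\eta,u)$, so that $\|w\|_\infty\le3$. Because $u$ vanishes from $t_J$ on, so does $q$. On the $j$th interval,
\[
w(t_j+h_j\tau)=e^{\tau h_j\Lambda}w(t_j)+v_j(\tau).
\]
Thus the values $w(t_j)$ satisfy the sweeps in \eqref{eq:sweep}, with $e^{h_jF}$ in place of $E_j$ and $v_j(1)$ in place of $(c_j^+,c_j^-)$.

By \eqref{eq:cons} and \eqref{eq:E}, each step of either sweep increases the error by at most $C\delta h_j$. The error in $y_0$ is at most the error in $q_0$. Since $t_J\le2b$,
\[
\|w(t_j)-(y_j,q_j)\|\le C\delta b\qquad(0\le j\le J).
\]
By \eqref{eq:loc} and \eqref{eq:stab}, the error within the $j$th interval is at most
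\[
C\mu_j\delta b+C2^{-b'}\le Cb\,4^{-b}e^{b/4}+C2^{-b'}\le C2^{-b}.
\]
For $t\ge t_J$ the discrete solution is zero, while
\[
\|w(t)\|\le\|y(t_J)\|\le Ce^{-3b/4}+C\delta b\le C2^{-b}.
\]
This proves the second inequality.
\end{proof}

\end{document}
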